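# Semidefinite relaxations and a distribution-free sharp threshold for MAXCUT-based clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the problem of splitting a sample of size $n$ into the two populations from which it was drawn, when the number $p$ of features is much larger than $n$. Let $p\gamma$ be the squared distance between the two centers. We determine the data size $np$ needed for this task, with its exact constant and with no independence assumption on the features.

For any two equally likely laws on $\{0,1\}^p$ whose covariance matrices have operator norm at most $\Lambda/4$, a polynomial-time algorithm beats random guessing once $np\gamma^2/\Lambda$ tends to a limit above $1$. For integer $\Lambda$, no algorithm does so over this class when the limit is below $1$. Far above the threshold, the misclassification rate is at most $\exp(-(1-o(1))np\gamma^2/(2\Lambda))$.

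The upper bounds follow from theorems for general laws in $\mathbb R^p$, which assume only a bound on the covariance and a tail bound for one quadratic form. The threshold algorithm solves a MAXCUT-type semidefinite program confined to a subspace built from short self-avoiding paths. It allows unequal proportions and covariances and needs no debiasing.

## 1. Introduction

Suppose that $n$ individuals have been genotyped at $p\gg n$ markers and are to be sorted by population of origin. Individuals are independent. Each belongs to population $g\in\{1,2\}$ with probability $w_g\ge w$, where $w>0$ is a constant, and then has a feature vector with mean $\mu^{(g)}$ and covariance $\Sigma_g$. Put
$$\Delta^2=\|\mu^{(1)}-\mu^{(2)}\|_2^2=p\gamma,\qquad \theta=w_1w_2\Delta^2,\qquad \Sigma=w_1\Sigma_1+w_2\Sigma_2 .$$
We may write
$$X_i=\mu+\sqrt\theta\,y_iv+\zeta_i .\tag{1}$$
Here $\mu$ is the overall mean and $v$ is a unit vector. The standardized label $y_i$ equals $\sqrt{w_2/w_1}$ or $-\sqrt{w_1/w_2}$. The noise $\zeta_i$ is centered given $y_i$, and $\mathbb E\zeta_i\zeta_i^T=\Sigma$.

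Chaudhuri et al. (2007), Blum et al. (2009) and Zhou (2024) ask how large $np$ must be in terms of $\gamma$. Zhou proves that semidefinite relaxations of MAX CUT recover most labels when $p\gamma$ and $np\gamma^2$ exceed large constants. That analysis takes the noise to be a linear image of independent sub-gaussian variables. It also requires either equal cluster sizes or a bound on $|\operatorname{tr}\Sigma_1-\operatorname{tr}\Sigma_2|$. In Zhou's simulations the success rate rises near $np\gamma^2=1$, where Patterson, Price and Reich (2006) predicted a phase transition for principal components.

Real markers are dependent, and little is known about their joint law beyond correlations. We ask whether such second-order information is enough to reach the transition point. It is, although principal components can fail.

### 1.1 Estimators and convex relaxation

The estimator is given $\theta$. Its parameters $q,\ell,\delta,B,K,\sigma_1,\sigma_2,t_1,t_2$ are chosen in Section 7, independently of $n$, $p$ and the data. Form $q+4$ disjoint folds of size $N=\lfloor n/(q+4)\rfloor$: two centering folds with sample means $\hat\mu_1,\hat\mu_2$, a reference fold $I_*$, and folds $I_0,\dots,I_q$.

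**Scores.** Define
$$h_0(x,x')=\frac{\langle x-\hat\mu_1,x'-\hat\mu_2\rangle+\langle x-\hat\mu_2,x'-\hat\mu_1\rangle}{2\theta},\qquad h=h_0\,\mathbf 1\{|h_0|\le Bn\}.\tag{2}$$

**Path features.** Declare each individual an *anchor* independently with probability $\delta$. For $0\le j\le q$, the training set $\mathcal T_j$ is the union of the folds $I_1,\dots,I_q$ other than $I_j$. For each anchor $i\in\mathcal T_j$ let
$$\Psi_i(x)=\sum h(x,X_{i_1})h(X_{i_1},X_{i_2})\cdots h(X_{i_{\ell-1}},X_i),$$
where the sum is over distinct $i_1,\dots,i_{\ell-1}\in\mathcal T_j\setminus\{i\}$. Let $V_j$ be the span of these functions and the constants.

**Semidefinite relaxation.** Let $Y_*,Y_j$ be the data matrices of $I_*,I_j$, each centered at its own mean, and set $A_j=Y_*Y_j^T/(N\theta)$. Let $\Pi_1,\Pi_2$ be the orthogonal projections of $\mathbb R^N$ onto the restrictions of $V_j$ to $I_*$ and to $I_j$. Over matrices $Z\succeq0$ with $N\times N$ blocks $Z_{11},Z_{12},Z_{22}$, solve
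$$
\begin{aligned}
\textbf{(PathSDP)}\quad\text{maximize}\quad&\langle A_j,Z_{12}\rangle/N\\
\text{subject to}\quad&\operatorname{diag}(Z_{kk})\preceq t_k^2I,\quad \operatorname{tr}Z_{kk}\le N,\quad \mathbf 1^TZ_{kk}\mathbf 1=0,\\
&\langle I-\Pi_k,Z_{kk}\rangle\le\sigma_k^2N\qquad(k=1,2),\\
&\langle A_j^TA_j,Z_{22}\rangle\le K^2N .
\end{aligned}
$$

**Rounding.** Factor an optimal solution as $Z_{11}=FF^T$, $Z_{12}=FG^T$, $Z_{22}=GG^T$. Let $(u,u')$ be a leading pair of singular vectors of $F^TA_jG$, and put $\hat f_j=Fu$ and $\hat g_j=Gu'$. The output $\hat x\in\mathbb R^n$ equals $\operatorname{sign}(\hat f_j^TA_0\hat g_0)\,\hat g_j$ on $I_j$, and is zero outside these folds.

### 1.2 Contributions

(a) Theorem 3 shows that PathSDP attains, over a nonparametric class of laws, the threshold and the correlation that principal components attain for Gaussian noise.

(b) Theorem 4 attains the Gaussian error exponent, with its constant, over the same class in the balanced case.

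(c) Corollary 6 and Theorem 7 give the exact minimal data size for binary features under a covariance bound alone.

**Organization.** Section 2 describes the approach, and Section 3 states the results and discusses related work. Sections 4 to 7 prove Theorem 3. Sections 8 and 9 prove the remaining results. Two technical lemmas are proved in the Appendix.

**Notation.** For $f,g\in\mathbb R^N$ let $\langle f,g\rangle_N=f^Tg/N$, with norm $\|\cdot\|_N$. We identify a function with its vector of values on a fold, and $[f]_t$ denotes $f$ clipped to $[-t,t]$. For a matrix, $\|M\|_1=\sum|M_{ij}|$, $\|M\|_{\infty\to1}=\max_{f,g\in\{\pm1\}^N}f^TMg$, and $\operatorname{offd}M$ is the off-diagonal part.

Let $\mathsf P$ be the law of one individual together with its label, so that $y$ is a function on this space. A symmetric kernel $\mathsf k$ acts on $L^2(\mathsf P)$, with operator norm $\|\mathsf k\|$ and Hilbert–Schmidt norm $\|\mathsf k\|_{\rm HS}$. Its *row function* is $d_{\mathsf k}(x)=\int\mathsf k(x,x')^2\,\mathsf P(dx')$. Its *restriction* to a set $\Omega$ is $\mathsf k\,\mathbf 1_{\Omega\times\Omega}$.

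## 2. Approach and background

Guédon and Vershynin (2016) and Zhou (2024) control a semidefinite program by comparing the signal with the cut norm of the noise, through Grothendieck's inequality. Near the threshold the two are of the same size, so this comparison gives nothing. The usual alternative is a trace computation over paths of length of order $\log n$, which relies on independence. We use only paths of bounded length.

### 2.1 Roadmap

If the labels of the anchors were known, one could propagate them along self-avoiding paths and obtain a good predictor $\psi$ of $y$. Above the threshold this works for any fixed $\delta>0$, provided $\ell$ is large. The edges of a path are dependent, but two different paths are still nearly uncorrelated. We see this by integrating out the vertex at which they first separate (Lemma 9).

The anchor labels are unknown, but $\psi$ is linear in them. Hence $\psi$ lies in the observable space $V_j$, whose dimension is about $\delta n$. On fresh folds, the noise is uniformly small over bounded vectors close to a space of such low dimension (Lemma 11). The semidefinite program can therefore find a vector as good as $\psi$.

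### 2.2 Technical ingredients

We use three standard facts; see Ledoux and Talagrand (1991, Chapters 4 and 6) for (F2) and de la Peña and Giné (1999, Chapter 3) for (F3).

**(F1) Grothendieck's inequality.** If the random variables $f_i,g_j$ have second moments at most $1$, then $|\mathbb E f^TMg|\le2\|M\|_{\infty\to1}$ for every fixed matrix $M$.

**(F2) Symmetrization and contraction.** For independent vectors $W_j$ in a Hilbert space and a bounded set $U$,
$$\mathbb E\sup_{u\in U}\sum_j\big(|\langle u,W_j\rangle|-\mathbb E|\langle u,W_j\rangle|\big)\le2\sup_{u\in U}\|u\|\Big(\sum_j\mathbb E\|W_j\|^2\Big)^{1/2}.$$

**(F3) Decoupling and Khintchine's inequality.** For a function $G$ of $s$ variables, let $\pi G$ be obtained by centering $G$ in each variable. If $X^{(1)},\dots,X^{(s)}$ are independent copies of an i.i.d. sample $X$, then
$$\mathbb E\Big(\sum_{i_1,\dots,i_s\text{ distinct}}\pi G(X_{i_1},\dots,X_{i_s})\Big)^4\le C_s\,\mathbb E\Big(\sum_{i_1,\dots,i_s}G(X^{(1)}_{i_1},\dots,X^{(s)}_{i_s})^2\Big)^2 .$$

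The first lemma takes the place of the Hanson–Wright inequality in Zhou's analysis.

**Lemma 1 (Cut norms from two moments).** *Let $X_i,X'_j$, $i,j\le N$, be independent with law $\mathsf P$. Let $R=(\mathsf k(X_i,X'_j))/N$ and $\mathsf k_f=N^{-1}\sum_if_i\,\mathsf k(X_i,\cdot)\in L^2(\mathsf P)$. Then:*

*(a) $\mathbb E\sup_{\|f\|_\infty\le1}\|\mathsf k_f\|\le\|\mathsf k\|+2\|\mathsf k\|_{\rm HS}/\sqrt N$.*

*(b) For every fixed $\mathcal F\subset\{\|f\|_N\le\alpha\}$,*
$$\mathbb E\sup_{f\in\mathcal F,\ \|g\|_\infty\le1}\langle f,Rg\rangle_N\le\mathbb E\sup_{f\in\mathcal F}\|\mathsf k_f\|+2\alpha\|\mathsf k\|_{\rm HS}/\sqrt N .$$

*(c) $\mathbb E\|\operatorname{offd}(\mathsf k(X_i,X_j))\|_{\infty\to1}\le4N^2\big(\|\mathsf k\|+4\|\mathsf k\|_{\rm HS}/\sqrt N\big)$.*

The second lemma lets us place the truncation level $B$ where the scores have little mass, without knowing their law. It is the iterated pigeonhole argument behind the strong regularity lemma of Alon et al. (2000).

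**Lemma 2 (Choice of scales).** *Fix $L,\varepsilon_0>0$. Let $\tau_i(b_1,\dots,b_{i-1})$, $i\le k$, and $B(b_1,\dots,b_k)$ be arbitrary positive functions. There is a finitely supported random vector $(b_1,\dots,b_k)\in[1,\infty)^k$ with the following property. For every measure $\mathsf m$ on $[0,\infty)$ of mass at most $L$, with probability at least $1-k\varepsilon_0$, we have $\mathsf m((b_i,B])\le\tau_i$ for all $i$.*

## 3. Theory

### 3.1 Main theorems

Our assumptions involve a small number $\eta$ and a noise level $\nu$.

**(A1)** $\|\Sigma\|\le\eta\theta$.

**(A2)** $\|\Sigma\|_F\le\nu$ and $\mathbb P(\zeta^T\Sigma\zeta>\nu^2)\le\eta/n$.

The signal-to-noise ratio is
$$\lambda^2=n\theta^2/\nu^2.\tag{3}$$
For $\Sigma=I_p$, $\nu^2\approx p$ and $\lambda\asymp1$, (A1) says that $p\gg n$. Since $\mathbb E\,\zeta^T\Sigma\zeta=\|\Sigma\|_F^2$, (A2) holds with $\nu\approx\|\Sigma\|_F$ whenever this one quadratic form concentrates.

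**Theorem 3 (PathSDP).** *For all $\varepsilon,w>0$ there exist $\eta$, $n_0$ and a finitely supported random choice of the parameters such that the following holds. Suppose that $n\ge n_0$ and that the law (1) satisfies (A1) and (A2). Then the estimator of Section 1.1 runs in time polynomial in $n$ and $p$, satisfies $\|\hat x\|_2^2\le n$, and*
$$\mathbb E\,\frac{|\langle\hat x,y\rangle|}{n}\ \ge\ \sqrt{(1-\lambda^{-2})_+}-\varepsilon .$$

The entries of $\hat x$ are bounded by a constant. So in the balanced case, randomized rounding gives an expected success rate bounded away from $1/2$ for each fixed $\lambda>1$.

**Theorem 4 (Exponential decay).** *Let $w_1=w_2$. For every $\varepsilon>0$ there is $\lambda_0$, and for each $\lambda\ge\lambda_0$ there are $\eta$ and $n_0$, such that the following holds under (A1) and (A2) for $n\ge n_0$. With probability at least $1-\varepsilon$, a polynomial-time procedure given $\theta$ and $\nu$ misclassifies at most*
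$$n\exp\big(-(1-\varepsilon)\lambda^2/2\big)$$
*individuals, up to exchanging the two labels.*

For isotropic Gaussian noise in this regime, $\lambda^2/2$ is the minimax exponent found by Ndaoud (2022).

Assumption (A2) is not needed to locate the threshold up to a constant factor. For a symmetric $n\times n$ matrix $M$, let $M_{i\cdot}$ and $M_{\cdot\cdot}$ be the row sums and the total of $\operatorname{offd}M$. The U-centering of Székely and Rizzo (2014) has zero diagonal and off-diagonal entries
$$\mathcal U(M)_{ij}=M_{ij}-\frac{M_{i\cdot}+M_{j\cdot}}{n-2}+\frac{M_{\cdot\cdot}}{(n-1)(n-2)} .$$

**Proposition 5 (Second moments only).** *Let $n\ge4$, and let $\hat Z$ maximize $\langle\mathcal U(XX^T),Z\rangle$ over $Z\succeq0$ with $\operatorname{diag}(Z)=I_n$. Put $u=\operatorname{sign}(y)$ and $s_0^2=\min\{\theta/\|\Sigma\|,\ n\theta^2/\|\Sigma\|_F^2\}$. For every law with finite second moments,*
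$$\mathbb E\|\hat Z-uu^T\|_1/n^2\le C(w)\,(1/s_0+1/n).$$

This is the rate of Zhou's global analysis, in expectation, without sub-gaussian tails, independent coordinates or a condition on traces.

### 3.2 The minimal data size for binary features

Let $\mathcal B(\Lambda,\gamma)$ be the class of balanced mixtures on $\{0,1\}^p$ with $\Delta^2=p\gamma$ and $\|\Sigma_1\|,\|\Sigma_2\|\le\Lambda/4$, where $\Lambda\ge1$. Pairwise independent features give $\Lambda=1$. If each marker is correlated with fewer than $\Lambda$ others, the bound also holds. We consider sequences with
$$n\to\infty,\qquad p/(\Lambda n)\to\infty,\qquad np\gamma^2/\Lambda\to\lambda^2 .\tag{4}$$

**Corollary 6.** *Assume (4) with $\lambda>1$. For large $n$, the conclusion of Theorem 3 holds uniformly over $\mathcal B(\Lambda,\gamma)$. So does the conclusion of Theorem 4 when $\lambda$ is large enough in terms of $\varepsilon$.*

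**Theorem 7 (Lower bound).** *Assume (4) with $\lambda<1$, where $\Lambda$ is an integer dividing $p$. For every estimator with $\|\hat x\|_2^2\le n$, there are mixtures in $\mathcal B(\Lambda,\gamma)$ for which $\mathbb E|\langle\hat x,y\rangle|/n\to0$.*

Thus the minimal data size is $np=(1+o(1))\Lambda/\gamma^2$, with or without a constraint on running time.

**Remarks on sub-gaussian designs.** In the model of Zhou (2024), the Hanson–Wright inequality gives (A2) with $\nu=(1+o(1))\max_g\|\Sigma_g\|_F$, provided $\max_g\|\Sigma_g\|_F^2/\max_g\|\Sigma_g\|^2$ grows faster than $\log n$.

**Remarks on spectral clustering.** Principal components do not satisfy Theorem 3. Take $\mu=0$ and let $\zeta$ be uniform on the $2p$ vectors $\pm\sqrt p\,e_k$, with $n=o(p)$ and $p=o(n^2)$. Then $\Sigma=I_p$ and (A2) holds with $\nu^2=p$. The off-diagonal part of the noise Gram matrix involves $o(n)$ individuals, and with high probability it has an eigenvalue at least $p$. For fixed $\lambda$, the signal and cross terms have norm $O_P(\sqrt{np})=o_P(p)$. The leading eigenvector of $XX^T$ therefore concentrates on $o(n)$ individuals, however large $\lambda$ is.

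### 3.3 Related work

Giraud and Verzelen (2019) and Zhou (2024) obtain exponential error bounds for semidefinite relaxations, with unspecified constants. Sharp exponents at diverging signal-to-noise ratio are proved by Ndaoud (2022), Abbe, Fan and Wang (2022), Chen and Yang (2026), and Huang and Gu (2025). These sharp results concern Gaussian noise or, in the last paper, also noise with independent blocks. Diakonikolas et al. (2025) cluster arbitrary laws with bounded covariance, using more samples than dimensions.

For independent noise, $\lambda=1$ is the transition of Baik, Ben Arous and Péché (2005). For $p/n\to\infty$, see Feldman (2023) for the curve $\sqrt{1-\lambda^{-2}}$ and Montanari and Wu (2024) for information-theoretic limits. Florescu and Perkins (2016) find the corresponding threshold for sparse binary data with independent entries. Theorem 7 is a second moment argument of a standard kind (Banks et al., 2018). The new part of the threshold is the upper bound.

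The closest methods use self-avoiding or non-backtracking paths (Massoulié, 2014; Mossel, Neeman and Sly, 2018; Hopkins and Steurer, 2017). Ding, Hopkins and Steurer (2020) reach the spectral threshold under heavy tails. Ding et al. (2021) combine paths of bounded length with semidefinite programming for block models. In all these works the noise entries are independent, whereas ours are inner products of vectors with an unknown law. Kong and Valiant (2017) use related sums over a Gram matrix to estimate spectra.

To our knowledge, the sharp threshold has not previously been attained under a covariance bound alone, even for pairwise independent binary features.

## 4. Reduction to kernels

From now on $\lambda\ge1$. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ and $n\to\infty$ with all other parameters fixed, uniformly over laws satisfying (A1) and (A2). Define
$$r_0(x,x')=\frac{\langle x-\mu,x'-\mu\rangle}{\theta}-yy'=\frac{y\langle v,\zeta'\rangle+y'\langle v,\zeta\rangle}{\sqrt\theta}+\frac{\langle\zeta,\zeta'\rangle}{\theta}.$$
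The kernel $\langle\zeta,\zeta'\rangle$ has the same nonzero eigenvalues as $\Sigma$. Hence
$$\|r_0\|\le2\sqrt{\|\Sigma\|/\theta}+\|\Sigma\|/\theta,\qquad\|r_0\|_{\rm HS}\le2\sqrt{\|\Sigma\|/\theta}+\|\Sigma\|_F/\theta .\tag{5}$$

**Lemma 8.** *(a) There is a set $\Omega_0$ with $\mathsf P(\Omega_0^c)=o(1)/n$ such that the restriction $r$ of $r_0$ to $\Omega_0$ satisfies $\|r\|=o(1)$ and $d_r\le(\lambda^{-2}+o(1))n$.*

*(b) Fix $\varepsilon_0>0$ and a function $\varphi$, bounded by a constant, with $\mathbb E\varphi=o(1)$. There is $L=L(q,\varepsilon_0,w)$ such that the following holds with probability at least $1-2\varepsilon_0$ over the centering folds. For some set $\Omega$ with $\mathsf P(\Omega^c)\le\varepsilon_0/n$, the restriction $\bar h$ of $h_0$ to $\Omega$ satisfies:*

- *$d_{\bar h}\le Ln$ everywhere, and $d_{\bar h}\le(\lambda^{-2}+o(1))n$ outside a set of probability $o(1)$;*
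- *$\bar h$ is the sum of a kernel of Hilbert–Schmidt norm at most $L$ and a kernel of operator norm $o(1)$;*
- *$\|\bar h\varphi-\langle\varphi,y\rangle y\|=o(1)$.*

*Proof.* (a) Take $\Omega_0=\{\zeta^T\Sigma\zeta\le\nu^2,\ \langle v,\zeta\rangle^2\le\sqrt\eta\,n\theta\}$. By (A1), (A2) and Markov's inequality, $\mathsf P(\Omega_0^c)\le2\sqrt\eta/n$. On $\Omega_0$,
$$\sqrt{d_{r_0}}\le|y|\sqrt\eta+\eta^{1/4}\sqrt n+\sqrt n/\lambda .$$
Restriction does not increase the operator norm, so (5) gives $\|r\|=o(1)$.

(b) Put $e_k=\hat\mu_k-\mu$. Expanding (2) gives
$$h_0(x,x')=yy'+a(x)+a(x')+r_0(x,x'),\qquad a(x)=\frac{\langle e_1,e_2\rangle-\langle x-\mu,e_1+e_2\rangle}{2\theta}.$$
The vectors $e_1,e_2$ are independent and centered, with covariance $S/N$, where $S=\theta vv^T+\Sigma$. We have $\|S\|\le2\theta$ and $\|S\|_F\le2\theta\sqrt n$. Therefore:

- $\mathbb E\|a\|^2\le Cn/N$;
- $\mathbb E\langle e_1,e_2\rangle^2/\theta^2\le4n/N^2$;
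- $\int\varphi(x)\langle x-\mu,e_k\rangle\,\mathsf P(dx)/\theta$ has second moment at most $4\|\varphi\|^2/N$.

So with probability at least $1-2\varepsilon_0$ we have $\|a\|\le C_1(q,\varepsilon_0)$ and $\langle a,\varphi\rangle=o(1)$.

Let $\Omega=\Omega_0\cap\{a^2\le2C_1^2n/\varepsilon_0\}$. On $\Omega$ we have $\sqrt{d_{\bar h}}\le|y|+|a|+\|a\|+\sqrt{d_r}$. This gives both row bounds, with exceptional set $\{|a|>n^{1/4}\}$. The decomposition is the restriction of the displayed one. The last claim follows from it, because $\mathbb E\varphi$, $\langle a,\varphi\rangle$ and $\mathsf P(\Omega^c)$ are all $o(1)$. ∎

We condition on the centering folds and take $\varphi=y$. With probability at least $1-\varepsilon_0$, all remaining individuals lie in $\Omega$. We may therefore replace $h_0$ by $\bar h$ in the definitions of $h$ and $V_j$, and we do so from here on.

## 5. Key lemma for the path features

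The part of $\bar h$ removed by truncation has rows of $L^1$ norm at most $L/B$. By the Schur test its operator norm is at most $L/B$. Hence the operator $T$ with kernel $h$ satisfies
$$T=T_1+T_2,\qquad\|T_1\|_{\rm HS}\le L,\qquad\max\{\|T_2\|,\ \|Ty-y\|\}\le L/B+o(1).\tag{6}$$
We take $B\ge2L$, so that $\|T\|\le L+1$. For $b\ge1$ put
$$M(b)=n^{-1}\iint h^2\,\mathbf 1\{|h|>bn\}\,d\mathsf P\,d\mathsf P .$$

Fix a training set of size $m\ge n/2$ and let $\kappa=n/(\lambda^2m)$. Regard the anchor mark as part of the individual, and put $y^\delta=\delta^{-1}y\,\mathbf 1\{\text{anchor}\}$. Then $Ty^\delta=Ty$. With $(m)_\ell=m(m-1)\cdots(m-\ell+1)$, define
$$\psi(x)=\frac1{(m)_\ell}\sum_{i_1,\dots,i_\ell\text{ distinct}}h(x,X_{i_1})\cdots h(X_{i_{\ell-1}},X_{i_\ell})\,y^\delta(X_{i_\ell}).$$
This function belongs to $V_j$. In the next lemma, $\|\cdot\|_2$ and $\|\cdot\|_4$ integrate over both $x\sim\mathsf P$ and the training set.

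**Lemma 9.** *We have $\psi=y+\sum_{s=1}^\ell\psi_s+\psi_{\rm err}$, where $y,\psi_1,\dots,\psi_\ell$ are orthogonal. With $C=C(\ell,\delta,L,w)$, the following hold for every $b\ge1$.*

*(a) $\|\psi_{\rm err}\|_2\le C/B+o(1)$, and $\mathbb E\big(\int y\psi_s\,d\mathsf P\big)^2=o(1)$.*

*(b) $\|\psi_s\|_2^2\le\kappa^s+C\big(b/B+\sqrt{M(b)}\big)+o(1)$ for $s<\ell$. For $s=\ell$ the same holds with $\kappa^\ell/\delta$ in place of $\kappa^s$.*

*(c) For $s<\ell$ there is $\psi_s^b$ with $\|\psi_s-\psi_s^b\|_2\le C(s,L,w)\sqrt{M(b)}$ and $\|\psi_s^b\|_4\le C(s,L,w,b)$. These two constants do not depend on $\ell$, $\delta$ or $B$.*

*Proof.* We repeatedly use the following *tree bound*. Consider a forest with one root in each component and a factor $h^2$ on each of its $k$ edges. Integrating out all non-root vertices, leaves first, gives at most $(Ln)^k$.

**Hoeffding decomposition.** For a function $G(x;x_1,\dots,x_s)$, let $U_s(G)$ be the average of $\pi G$ over distinct $s$-tuples of the training set, where $\pi$ centers $x_1,\dots,x_s$. Terms of different order $s$ are orthogonal. Since $\pi$ is a contraction that commutes with symmetrization,
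$$\|U_s(G)\|_2^2\le\frac1{(m)_s}\sum_{\varsigma}\langle G,G\circ\varsigma\rangle\le\frac{s!}{(m)_s}\|G\|^2,\tag{7}$$
where $\varsigma$ ranges over permutations of $x_1,\dots,x_s$. We have $\psi=\sum_{S\subset[\ell]}U_{|S|}(G_S)$, where for $S=\{p_1<\dots<p_s\}$, $p_0=0$ and $x_0=x$,
$$G_S=\prod_{i=1}^sh^{(p_i-p_{i-1})}(x_{i-1},x_i)\cdot(T^{\ell-p_s}y^\delta)(x_s).$$
Here $h^{(k)}$ is the kernel of $T^k$. Its row function is at most $\|T\|^{2k-2}Ln$, so the tree bound applies to it with a larger constant.

If $p_s<\ell$, replace the last factor by $y$. By (6) and the tree bound rooted at $x_s$, this changes $G_S$ by at most $(C/B+o(1))n^{s/2}$ in norm.

Suppose next that some gap $k=p_i-p_{i-1}$ is at least $2$. By (6),
$$\|h^{(k)}\|_{\rm HS}\le C\big(\|T_1\|_{\rm HS}+\|T_2\|\,\|T\|_{\rm HS}\big)\le(C/B+o(1))\sqrt n .$$
Rooting the tree bound at the two ends of this edge, the whole term has norm at most $(C/B+o(1))n^{s/2}$.

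We put all these terms in $\psi_{\rm err}$, which is then bounded as claimed by (7). What remains is $y$ and
$$\psi_s=U_s(G_s),\qquad G_s=\prod_{i=1}^sh(x_{i-1},x_i)\,z(x_s),$$
with $z=y$ for $s<\ell$ and $z=y^\delta$ for $s=\ell$. Integrating $G_s$ against $y(x_0)$ replaces its first edge by $(Ty)(x_1)$, and the result has squared norm at most $Cn^{s-1}$. By (7), this completes the proof of (a).

**Identical orderings.** Suppose that $x_1,\dots,x_s$ avoid the exceptional set of Lemma 8(b). Integrating $G_s^2$ over $x_0,\dots,x_{s-1}$ in this order gives a factor at most $(\lambda^{-2}+o(1))n$ each time. Configurations with an exceptional vertex contribute $o(1)n^s$, by the tree bound rooted at that vertex. Thus
$$\|G_s\|^2/(m)_s\le\kappa^s\,\mathbb Ez^2+o(1).$$

**Different orderings.** Let $i$ be the first index moved by $\varsigma$, and put $i'=\varsigma(i)>i$. The two paths coincide up to $x_{i-1}$ and then step to $x_i$ and $x_{i'}$. In all later edges of both paths, replace $h$ by $h\mathbf 1\{|h|\le bn\}$. By the tree bound and Cauchy–Schwarz, this changes $\langle G_s,G_s\circ\varsigma\rangle$ by at most $Cn^s\sqrt{M(b)}$.

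Integrating out $x_0,\dots,x_{i-2}$ leaves a weight $0\le\omega(x_{i-1})\le(Ln)^{i-1}$. Integrating out $x_{i-1}$ then gives the kernel $Q(x_i,x_{i'})$ of the operator $T\omega T$. By (6),
$$\|Q\|_{\rm HS}\le(C/B+o(1))\,n^{i-1/2}.$$

Let $\chi,\chi'$ be the remaining parts of the two paths. Each has $s-i$ edges and visits all of $x_i,\dots,x_s$. Let $D$, $D'$ and $W$ be the integrals of $\chi^2$, $\chi'^2$ and $\chi\chi'$ over all variables except $x_i,x_{i'}$. In $\chi^2$, bound one edge between $x_i$ and $x_{i'}$ by $b^2n^2$. What is left is a forest rooted at these two vertices, so $D\le Cb^2n^{s-i+1}$. Also $\iint D'\le Cn^{s-i}$ and $W^2\le DD'$. Hence
$$\|W\|_{\rm HS}\le Cb\,n^{s-i+1/2},\qquad\Big|\iint QW\Big|\le(Cb/B+o(1))\,n^s .$$
Summing over $\varsigma$ in (7) proves (b).

**Fourth moments.** Let $G_s^b$ be $G_s$ with every edge truncated at $bn$, and put $\psi_s^b=U_s(G_s^b)$. The tree bound gives $\|G_s-G_s^b\|^2\le s\,w^{-1}L^{s-1}n^sM(b)$, so the first claim of (c) follows from (7).

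For the second, fix $x$, apply (F3) and expand the square. There are at most $m^{2s-k}$ pairs of decoupled paths that agree in a given set of exactly $k$ positions. Their union has a spanning tree with $2s-k$ edges, and each of the other $k$ factors is at most $b^2n^2$. These pairs contribute at most
$$w^{-2}(mLn)^{2s-k}(b^2n^2)^k\le C(s,L,w,b)\,n^{4s}.$$
Dividing by $(m)_s^4$ proves (c). ∎

## 6. Uniform control of the noise

Let $I,I'$ be two folds. Let $V,V'$ be spaces of functions of dimension at most $3\delta n$, jointly independent of the two folds. Put $R=(r(X_i,X_{i'}))_{i\in I,\,i'\in I'}/N$, and for $0<\alpha\le1$ let
$$\Gamma_\alpha=\sup\big\{|\langle f,Rg\rangle_N|:\ \|f\|_\infty,\|g\|_\infty\le1,\ \min(\|f\|_N,\|g\|_N)\le\alpha\big\}.$$

**Lemma 10.** *There are constants $C_q$ and $\delta_0(\alpha,q)>0$ such that:*

*(a) $\mathbb E\Gamma_\alpha\le C_q\alpha+o(1)$.*

*(b) If $\delta\le\delta_0$, then $\Gamma:=\sup_{f\in V,\,g\in V'}|\langle[f]_1,R[g]_1\rangle_N|$ satisfies $\mathbb E\Gamma\le C_q\alpha+o(1)$.*

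*(c) For a fixed $\varphi\in L^2(\mathsf P)$, both $\mathbb E\|R\varphi\|_N^2$ and $\mathbb E\|R^T\varphi\|_N^2$ are at most $C_q\|\varphi\|^2$.*

*Proof.* (a) Let $r^{(2)}$ be the kernel of the square of the operator $r$. For $\|f\|_\infty\le1$ and $\|f\|_N\le\alpha$, the bound $d_r\le2n$ gives
$$\|r_f\|^2\le2\alpha^2n/N+N^{-2}\|\operatorname{offd}(r^{(2)}(X_i,X_j))\|_{\infty\to1}.$$
We have $\|r^{(2)}\|=o(1)$ and $\|r^{(2)}\|_{\rm HS}\le\|r\|\,\|r\|_{\rm HS}=o(1)\sqrt n$. By Lemma 1(c), the last term has mean $o(1)$. Now apply Lemma 1(b) to $R$ and to $R^T$.

(b) Condition on $V,V'$ and write $f,g$ for the clipped functions. The mean of $\langle f,Rg\rangle_N$ is at most $\|r\|=o(1)$ in absolute value. Center first in the fold $I$ and then in $I'$. Jensen's inequality and symmetrization bound the expected supremum of the fluctuation by twice
$$\mathbb E\sup_{f,g}\Big|N^{-1}\sum_i\epsilon_if_i(Rg)_i\Big|,\tag{8}$$
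plus twice the same quantity with the folds exchanged. Here the $\epsilon_i$ are independent signs.

Condition on the data. The vector $(\lfloor f_i/\alpha\rfloor)_i$ is determined by a face of an arrangement of $O(N/\alpha)$ hyperplanes in dimension $d\le3\delta n$. There are at most $(CN/(\alpha d))^d$ faces, and this is at most $e^{\alpha^2N}$ for small $\delta$. So each class has an $\alpha$-net of that size in $\ell_\infty$. Passing to the nets changes (8) by at most $2\Gamma_\alpha$.

For a net point $g$, put $z=Rg/N$. Then $u^Tz\le\Gamma_\alpha$ whenever $\|u\|_\infty\le1$ and $\|u\|_2\le\alpha\sqrt N$. By duality, as in Montgomery-Smith (1990),
$$z=z'+z'',\qquad\|z'\|_1\le\Gamma_\alpha,\qquad\|z''\|_2\le\Gamma_\alpha/(\alpha\sqrt N).$$
The sub-gaussian maximal inequality over $e^{2\alpha^2N}$ pairs bounds the expected maximum over the nets by $4\Gamma_\alpha$, once $\alpha^2N\ge1$. The claim follows from (a).

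(c) Separating the conditional mean and variance of each coordinate gives the bound $(\|r\|^2+2n/N)\|\varphi\|^2$. ∎

Now consider PathSDP on the folds $I,I'$, with matrix $A$, and with $\Pi_1,\Pi_2$ defined from $V,V'$ respectively. Assume $\sigma_k\le1\le t_k$. Put $c_k=2t_k^2/\sigma_k$ and $\alpha=\sigma_2/c_2$.

**Lemma 11.** *There is $K_1=K_1(q,\varepsilon_0,w,K)\ge1$ with the following property. If $\delta\le\delta_0(\alpha,q)$, then with probability at least $1-\varepsilon_0-o(1)$, every feasible $Z$ satisfies*
$$\Big|\frac{\langle A,Z_{12}\rangle}N-\frac{y_I^TZ_{12}\,y_{I'}}{N^2}\Big|\le K_1(\sigma_1+c_1\sigma_2).$$

*Proof.* With probability $1-o(1)$ both folds lie in $\Omega_0$. Then
$$A=H\big(y_Iy_{I'}^T/N+R\big)H,\tag{9}$$
where $H$ is the projection orthogonal to $\mathbf 1$. Let $(f,g)$ be a centered Gaussian vector with covariance $Z$, and write $\mathbb E_Z$ for its expectation. Both $f$ and $g$ are orthogonal to $\mathbf 1$, so the quantity to be bounded is $|\mathbb E_Z\langle f,Rg\rangle_N|$.

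Put $f_0=[\Pi_1f]_{c_1}$, $g_0=[\Pi_2g]_{c_2}$ and $g_1=[g]_{c_2}$. Each coordinate of $g-g_1$ has second moment at most $3t_2^4/c_2^2\le\sigma_2^2$. Clipping is $1$-Lipschitz, so $\mathbb E_Z\|g_1-g_0\|_N^2\le\sigma_2^2$. In the same way, $\mathbb E_Z\|f-f_0\|_N^2\le4\sigma_1^2$. Write
$$\langle f,Rg\rangle_N=\langle f-f_0,Rg\rangle_N+\langle f_0,R(g-g_1)\rangle_N+\langle f_0,R(g_1-g_0)\rangle_N+\langle f_0,Rg_0\rangle_N .$$
We bound the four expectations in absolute value.

1. By (9), $\|Rg\|_N\le\|Ag\|_N+(1/w+\|R^T\mathbf 1\|_N)\|g\|_N$. By the constraints, the first is at most $2\sigma_1(K+1/w+\|R^T\mathbf 1\|_N)$.
2. By (F1), the second is at most $2c_1\sigma_2\Gamma_1$.
3. The third is at most $c_1\Gamma_\alpha\,\mathbb E_Z(2c_2+\|g_1-g_0\|_N/\alpha)\le3c_1c_2\Gamma_\alpha$.
4. The fourth is at most $c_1c_2\Gamma$.

None of these bounds depends on $Z$. Since $c_2\alpha=\sigma_2$, Lemma 10 and Markov's inequality finish the proof. ∎

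## 7. Proof of Theorem 3

It is enough to prove the bound with $O(\varepsilon)$ in place of $\varepsilon$. We may assume that $\varepsilon<1/10$ and $\lambda^2\ge1+\varepsilon^2$. Choose $q\ge4$ so large that every training set has $n/m\le1+\varepsilon^2/4$. Then
$$\kappa\le\kappa_0:=\frac{1+\varepsilon^2/4}{1+\varepsilon^2}<1,\qquad\sqrt{1-\kappa}\ge\sqrt{1-\lambda^{-2}}-\varepsilon .$$
Set $\varepsilon_0=\varepsilon/q$ and take $L$ from Lemma 8.

**Clipping the predictor.** We claim that for each $\sigma\in(0,1)$ there are a tolerance $\tau(\sigma)$ and levels $t(\sigma,b)\ge1$, none depending on $\ell,\delta,B$, with the following property. Suppose that $M(b)\le\tau(\sigma)$, that $\ell$ is large enough in terms of $\sigma$, and that for some $b_3\ge1$ the quantity
$$\kappa_0^\ell/\delta+C(\ell,\delta,L,w)\big(b_3/B+\sqrt{M(b_3)}\big)\tag{10}$$
is small enough in terms of $\sigma$. Then, with $t=t(\sigma,b)$, for small $\eta$ and large $n$,
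$$\|\psi-[\psi]_t\|_2^2\le\frac{\varepsilon_0\sigma^2}{16},\qquad\|\psi\|_2^2\le\frac1{1-\kappa}+\varepsilon_0,\qquad\mathbb E\Big(\int y\psi\,d\mathsf P-1\Big)^2\le\varepsilon_0^3 .\tag{11}$$

The last two bounds follow from Lemma 9(a) and from Lemma 9(b) applied with $b_3$. For the first, put $\psi'=y+\sum_{s\le s_*}\psi_s^b$. The map $u\mapsto u-[u]_t$ is $1$-Lipschitz, so
$$\|\psi-[\psi]_t\|_2\le\frac{\|\psi'\|_4^2}{t}+\sum_{s\le s_*}\|\psi_s-\psi_s^b\|_2+\Big(\sum_{s>s_*}\|\psi_s\|_2^2\Big)^{1/2}+\|\psi_{\rm err}\|_2 .$$
First choose $s_*$ to make $\sum_{s>s_*}\kappa_0^s$ small. Then use Lemma 9(c) to choose $\tau(\sigma)$ and $t(\sigma,b)$. For $\ell>s_*$, the remaining terms are controlled by (10). This proves the claim.

**Construction of reference vectors.** Call a vector *admissible* on side $k$ if its outer product satisfies the constraints of PathSDP on $Z_{kk}$. Any two admissible vectors, one on each side, give a feasible matrix of rank one.

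Suppose that (11) holds with $\sigma\le\varepsilon/2$. On $I_*$ or $I_j$, consider $\phi=H[\psi]_t$. Apply Markov's and Chebyshev's inequalities, using (9), (11) and Lemma 10(c). They give a constant $K=K(q,\varepsilon,w)\ge1$ such that, with probability $1-O(\varepsilon_0)$,
$$\|\psi\|_N\le K,\qquad\|\psi-[\psi]_t\|_N\le\sigma/4,\qquad\|y\|_N\le1+\varepsilon,\qquad\langle\phi,y\rangle_N\ge1-\varepsilon,$$
and on $I_j$ also $\|A_j\phi\|_N\le K/2$. The constant $K$ depends on neither $\sigma$ nor $t$, since $|[\psi]_t|\le|\psi|$.

On this event $1/2\le\|\phi\|_N\le\|\psi\|_N$. Because $V_j$ contains $\psi$ and the constants, $\phi/\|\phi\|_N$ is admissible with $(\sigma_k,t_k)=(\sigma,4t)$. Its inner product with $y$ is at least
$$(1-\varepsilon)/\|\psi\|_N\ \ge\ 0.9/K.\tag{12}$$

**Choice of parameters.** Put $\varepsilon'=\varepsilon/(100K^4)$. We define the parameters in the following order, as functions of three scales $b_1,b_2,b_3$.

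1. Let $\sigma_1=\varepsilon'/(2K_1)$, $\tau_1=\tau(\sigma_1)$ and $t_1=4t(\sigma_1,b_1)$.
2. Let $\sigma_2=\varepsilon'/(2K_1c_1)$, $\tau_2=\tau(\sigma_2)$ and $t_2=4t(\sigma_2,b_2)$.
3. Let $\delta=\delta_0(\sigma_2/c_2,q)$.
4. Choose $\ell$, then $\tau_3$, and then $B=B(b_1,b_2,b_3)\ge2L$, so that (10) is small enough for both $\sigma_1$ and $\sigma_2$ whenever $M(b_3)\le\tau_3$.

Each $\tau_i$ depends only on $b_1,\dots,b_{i-1}$, so we may draw $(b_1,b_2,b_3)$ as in Lemma 2. Apply that lemma to the law of $|\bar h|/n$ weighted by $\bar h^2/n$. This measure has mass at most $L$, and its mass on $(b,B]$ is $M(b)$. So with probability at least $1-3\varepsilon_0$ we have $M(b_i)\le\tau_i$ for $i=1,2,3$.

Only finitely many parameter values occur, and we choose $\eta$ and $n_0$ last, to suit all of them. In particular $\ell$ is bounded, so the paths can be enumerated in polynomial time. We condition on a successful draw.

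With probability $1-o(1)$, every $V_j$ has dimension at most $3\delta n$. We apply Lemma 11 to $(I_*,I_j)$ with the spaces $(V_j,V_j)$, and to $(I_*,I_0)$ with the spaces $(V_j,V_0)$. In each case the spaces are independent of the two folds. Let $\mathcal E$ be the event that all these bounds hold, with error at most $\varepsilon'$, and that all the reference vectors are as described above. Then $\mathbb P(\mathcal E)\ge1-O(q\varepsilon_0)=1-O(\varepsilon)$.

**Rounding.** Work on $\mathcal E$ and fix $j$. Put $p_1=F^Ty/N$ and $p_2=G^Ty/N$, which have norm at most $2$. Let $\rho_j=(1-\varepsilon)/\|\psi\|_N$, computed on $I_j$.

For unit vectors $u,u'$, the vectors $Fu$ and $Gu'$ are admissible. Lemma 11 therefore gives
$$\|F^TA_jG/N-p_1p_2^T\|\le\varepsilon'.\tag{13}$$
It also shows that the optimal value is within $\varepsilon'$ of $\langle p_1,p_2\rangle$.

Compare the optimum with the pair of reference vectors. By (12), $\|p_1\|\|p_2\|\ge1/(2K^2)$, and hence $\|p_1\|\ge1/(4K^2)$. Next compare it with the pair formed by $Fp_1/\|p_1\|$ and the reference vector on $I_j$. This gives $\|p_1\|\|p_2\|\ge\|p_1\|\rho_j-2\varepsilon'$. By (13), the leading singular pair satisfies
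$$\langle\hat f_j,y\rangle_N\,\langle\hat g_j,y\rangle_N\ \ge\ \|p_1\|\|p_2\|-2\varepsilon'\ \ge\ \max\Big\{\frac1{4K^2},\ \|p_1\|\rho_j-4\varepsilon'\Big\}.$$
The two factors therefore have the same sign, and each has modulus at least $1/(8K^2)$. Since $|\langle\hat f_j,y\rangle_N|\le\|p_1\|$, we also get $|\langle\hat g_j,y\rangle_N|\ge\rho_j-\varepsilon$.

**Combining the folds.** The number $\langle\hat f_j,A_0\hat g_0\rangle_N$ is within $\varepsilon'<1/(64K^4)$ of $\langle\hat f_j,y\rangle_N\langle\hat g_0,y\rangle_N$, so it has the same sign. After the sign correction, all blocks of $\hat x$ thus correlate with $y$ in the same direction. On $\mathcal E$,
$$\frac{|\langle\hat x,y\rangle|}n\ge\frac Nn\sum_{j=0}^q(\rho_j-\varepsilon).$$
By Hölder's inequality and (11),
$$\mathbb E\big[\mathbf 1_{\mathcal E}/\|\psi\|_N\big]\ge\frac{\mathbb P(\mathcal E)^{3/2}}{(\mathbb E\|\psi\|_N^2)^{1/2}}\ge\sqrt{1-\kappa}-O(\varepsilon).$$
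Finally, $(q+1)N/n\ge1-\varepsilon$, and the events on which we conditioned fail with probability $O(\varepsilon_0)$. The trace constraints give $\|\hat x\|_2^2\le n$. ∎

## 8. Proofs of Proposition 5 and Theorem 4

### 8.1 Proof of Proposition 5

We may assume $s_0\ge1$. The map $\mathcal U$ annihilates matrices of the form $(a_i+a_j)$, and $\|\mathcal U(M)\|_{\infty\to1}\le C\|\operatorname{offd}M\|_{\infty\to1}$. Let $\tilde y$ be $y$ minus its sample mean. The off-diagonal row sums of $\tilde y\tilde y^T$ are $-\tilde y_i^2$, so
$$\mathcal U(XX^T)/\theta=\tilde y\tilde y^T+E,\qquad\|E\|_{\infty\to1}\le C(w)n+C\|\operatorname{offd}(r_0(X_i,X_j))\|_{\infty\to1}.$$
By Lemma 1(c) and (5), $\mathbb E\|E\|_{\infty\to1}\le C(w)(n+n^2/s_0)$.

With probability at least $1-C(w)/n$, both sample proportions exceed $w/2$. Then $u_i\tilde y_i\ge w$ for all $i$. As in Guédon and Vershynin (2016), optimality and (F1) give
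$$w^2\|\hat Z-uu^T\|_1\le\langle\tilde y\tilde y^T,uu^T-\hat Z\rangle\le\langle E,\hat Z-uu^T\rangle\le4\|E\|_{\infty\to1}.$$
Taking expectations proves the claim. ∎

### 8.2 Proof of Theorem 4

Here $y=\pm1$. Let $\beta$ be a small multiple of $\varepsilon$, and reserve five folds of size $N$, with $q=\lceil1/\beta\rceil$.

**A pilot classifier.** On the first fold, solve the program of Proposition 5. Let $f$ be the sign vector of a random column of $\hat Z$, and put $z=\sum_i(Hf)_iX_i/(N\theta)$. Then
$$\langle x-\mu,z\rangle=\langle Hf,y\rangle_N\,y(x)+(r_0)_{Hf}(x).$$
By Proposition 5, Lemma 1(a) and (5), the $L^2(\mathsf P)$ distance from this function to $\{y,-y\}$ tends to zero in probability as $\lambda,n\to\infty$ and $\eta\to0$. After exchanging labels, we may assume that it is close to $y$.

Let $\varphi_0(x)$ be the sign of the difference between $\langle x,z\rangle$ and its mean on the second fold. Let $\varphi$ be $\varphi_0$ minus its mean on the third fold. If $\lambda_0$ is large, then with probability at least $1-\beta$,
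$$\langle\varphi,y\rangle\ge1-\beta/2,\qquad|\varphi|\le1+\beta,\qquad\mathbb E\varphi=o(1).$$
Use the last two folds for centering, and apply Lemma 8(b) with this $\varphi$ and $\varepsilon_0=\beta$. Outside a set of $x$ of probability $o(1)$,
$$y(x)(\bar h\varphi)(x)\ge1-\beta,\qquad\int\varphi(x')^2\,\bar h(x,x')^2\,\mathsf P(dx')\le(1+3\beta)\,n/\lambda^2.\tag{14}$$

**A robust vote.** Let $\chi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$ be the influence function of Catoni (2012). It is odd and satisfies $e^{-\chi(t)}\le1-t+t^2/2$. Label each unreserved individual $i$ by the sign of
$$\sum_{k\ne i}\chi\Big(\frac{\lambda^2}n\,\varphi(X_k)\,h_0(X_i,X_k)\Big),$$
where $k$ also ranges over unreserved individuals. With probability at least $1-\beta$, replacing $h_0$ by $\bar h$ changes none of these sums.

Given $X_i=x$ satisfying (14), the summands are independent. Chernoff's bound shows that the probability of a wrong label is at most
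$$\Big(1-\frac{\lambda^2}n(1-\beta)+\frac{\lambda^2}{2n}(1+3\beta)\Big)^{(1-6\beta)n}\le e^{-(1-11\beta)\lambda^2/2}.$$
For fixed $\lambda$, the probability that (14) fails is smaller than this once $\eta$ is small and $n$ is large. By Markov's inequality, with probability $1-O(\beta)$ there are at most $2\beta^{-1}ne^{-(1-11\beta)\lambda^2/2}$ errors.

To label the reserved individuals, repeat the procedure with five other folds. Align the two outputs by majority on the individuals that both have labeled. For large $\lambda_0$, the factor $4/\beta$ is absorbed into the exponent. ∎

## 9. Proofs of Corollary 6 and Theorem 7

### 9.1 Proof of Corollary 6

A binary feature with mean $m_k$ satisfies $\zeta_k^2=m_k(1-m_k)+(1-2m_k)\zeta_k$. So, given the label, $\|\zeta\|_2^2$ is an affine function of $\zeta$. Its mean is at most $p/4$ and its variance is at most $p\Lambda/4$. Moreover $\zeta^T\Sigma\zeta\le\Lambda\|\zeta\|_2^2/4$ and $\|\Sigma\|_F^2\le\Lambda p/16$. Take
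$$\nu^2=\big(1+(\Lambda n/p)^{1/4}\big)\Lambda p/16 .$$
Chebyshev's inequality gives $n\,\mathbb P(\zeta^T\Sigma\zeta>\nu^2)\le4\sqrt{\Lambda n/p}\to0$. Since $\theta=p\gamma/4$, we have $n\theta^2/\nu^2\to\lambda^2$ and $\|\Sigma\|/\theta=O(\sqrt{\Lambda n/p})\to0$. Enlarge $\nu$ so that (3) equals a fixed value slightly below $\lambda^2$, and apply Theorems 3 and 4 with $\varepsilon/2$. ∎

### 9.2 Proof of Theorem 7

Let $p'=p/\Lambda$, and draw independent uniform signs $\xi_1,\dots,\xi_{p'}$. Given $\xi$ and the labels, let the first $p'$ features be independent, with means $(1+\sqrt\gamma\,y_i\xi_k)/2$. Repeat each feature $\Lambda$ times. For every $\xi$ this mixture belongs to $\mathcal B(\Lambda,\gamma)$, so it suffices to bound the correlation averaged over $\xi$.

Let $L_\pm$ be the density of the first $p'$ columns given $y_1y_2=\pm1$, relative to the uniform law. Let $\epsilon_i$ be independent signs, $S=\sum_{i\le n}\epsilon_i$ and $\beta=\operatorname{artanh}\gamma$. Expanding the square with two independent copies of $(y,\xi)$ gives
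$$\|L_+-L_-\|_2^2=4\,\mathbb E\Big[\epsilon_1\epsilon_2\,(1-\gamma^2)^{np'/2}\cosh^{p'}(\beta S)\Big]\le\frac4{n(n-1)}\,\mathbb E\big[S^2e^{p'\beta^2S^2/2}\big].$$
Here we used $\mathbb E[\epsilon_1\epsilon_2\mid S]=(S^2-n)/(n(n-1))$. Since $np'\beta^2\to\lambda^2<1$, Hoeffding's inequality shows that the right side is $O(1/n)$.

Consequently $\mathbb E\big|\mathbb E[y_1y_2\mid X]\big|=\frac12\|L_+-L_-\|_1=O(n^{-1/2})$. For every estimator with $\|\hat x\|_2^2\le n$,
$$\mathbb E\langle\hat x,y\rangle^2\le n\,\mathbb E\big\|\mathbb E[yy^T\mid X]\big\|_F=O(n^{7/4})=o(n^2).\qquad∎$$

## 10. Conclusion

In the small-sample regime, a covariance bound determines the worst-case data size for separating two equally likely populations of binary vectors. Neither the threshold nor the Gaussian error exponent requires independent features.

The results have limits. The exponent in the running time of PathSDP depends on $\varepsilon$, and the constants produced by Lemma 2 are far too large for practical use. The procedure is given $\theta$. The lower bound concerns balanced mixtures, and we do not claim that the correlation in Theorem 3 is optimal above the threshold. We leave open the sharp constant when $p\asymp n$, and for real-valued features without (A2).

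## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) By duality, the supremum equals $\sup_{\|u\|\le1}N^{-1}\sum_i|\langle u,\mathsf k(X_i,\cdot)\rangle|$. Each summand has mean at most $\|\mathsf k\|$. Apply (F2) with $W_i=\mathsf k(X_i,\cdot)$.

(b) Let $W_j=(\mathsf k(X_i,X'_j))_i\in\mathbb R^N$. The supremum over $g$ equals $N^{-2}\sum_j|f^TW_j|$. Given $X_1,\dots,X_N$, the vectors $W_j$ are independent and $\mathbb E|f^TW_j|\le N\|\mathsf k_f\|$. Apply (F2) conditionally. Then use $\|f\|_2\le\alpha\sqrt N$ and $\sum_j\mathbb E\|W_j\|_2^2=N^2\|\mathsf k\|_{\rm HS}^2$.

(c) The off-diagonal part is four times the average, over a uniform subset $J\subset[N]$, of its restriction to $J\times J^c$. Each such block is distributed as a submatrix of $NR$. Combine (a) and (b) with $\alpha=1$. ∎

*Proof of Lemma 2.* We use induction on $k$, the case $k=0$ being trivial. For each value of $b_1$, the inductive hypothesis gives a finitely supported law for $(b_2,\dots,b_k)$, and hence a finite upper bound $B^*(b_1)$ on $B$.

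Put $a_1=1$ and $a_{j+1}=\max\{a_j+1,B^*(a_j)\}$. The intervals $(a_j,B^*(a_j)]$ are disjoint, so at most $L/\tau_1$ of them have mass above $\tau_1$. Draw $b_1$ uniformly from the first $\lceil L/(\tau_1\varepsilon_0)\rceil$ of the $a_j$, and then draw the other scales from their law given $b_1$. The first inequality fails with probability at most $\varepsilon_0$, and the others with total probability at most $(k-1)\varepsilon_0$. ∎
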